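\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}_{\W}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NA}{\mathcal{N}}

\title{The Pairwise Matching Design is Exactly Optimal\\ at Every Quantile under Ordered Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the difference-in-means estimator in a two-arm experiment with equal allocation, where both the assignment and the responses are random. Kapelner, Krieger and Azriel (2024) showed that pairwise matching (PM) is asymptotically optimal among block designs for an approximation to a quantile of the squared error. We prove exact results for subjects whose responses can be ordered. For light-tailed log-concave responses in likelihood ratio order, PM minimizes \emph{every true quantile} among block designs once the sample size passes a threshold that does not depend on the level. Under stochastic order alone, PM minimizes every convex loss, at every sample size, among all symmetric negatively associated designs. It also exactly minimizes the approximate criterion in this larger class under an explicit variance condition. The conjecture that performance improves with the number of blocks is shown to hold along divisors and to fail otherwise. Without any order, PM is asymptotically optimal among all designs.
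\end{abstract}

\noindent{\it Keywords:} experimental design, pairwise matching, blocking, tail criterion, stochastic dominance, negative association

\section{Background}

An experimenter must divide $2n$ \emph{subjects} equally between treatment and control, and will estimate the sample average treatment effect $\tau$ by the difference in means $\hat\tau$. The division is an \emph{assignment}, and the random mechanism that produces it is a \emph{design}. The experiment can go badly because of an unlucky assignment, unlucky responses, or both. A natural measure of performance is therefore a quantile of $(\hat\tau-\tau)^2$ under their joint distribution. This is the \emph{simultaneous tail criterion} of \citet{KKA}, hereafter KKA.

We show that for ordered responses a single block design minimizes this criterion exactly, at all levels at once. We first review what is known.

\subsection{Previous Optimality Results}

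Block designs range from the balanced complete randomization design (BCRD), which has one block, to pairwise matching (PM, \citealp{Greevy}), which has $n$. Beyond them lies the perfect balance (PB) design, which uses one optimized assignment and its mirror image.

The finite-sample comparisons that we know of concern mean squared error (MSE). \citet{Bai} proved that sorting the subjects by expected response and pairing neighbors minimizes MSE among stratified designs. \citet{KKA23} and \citet{AKK22} give related results for incidence and general responses, and \citet{Kallus} gives a minimax property for Lipschitz responses. Asymptotic variance optimality over wide classes of designs is established by \citet{BLST} and, for binary responses, by \citet{AKK26}. \citet{Cyt} determines how fast the variance bound can be approached.

For the simultaneous tail criterion, the best result we know is that of KKA. They replace the quantile by a mean plus a multiple of a standard deviation, and conclude that PM is asymptotically the best block design for this substitute. They leave open uniqueness and the comparison with other designs. They also conjecture from simulations that performance improves monotonically with the number of blocks.

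The closest distributional comparison comes from Monte Carlo integration. \citet[Theorem 4.4]{GRS} show that refining ordered strata reduces every convex loss when a monotone function is sampled independently, with identically distributed additive errors. In an experiment, sampling is without replacement, both arms contribute error, and the noise law varies between subjects. Moreover, a comparison of convex losses does not order quantiles.

\subsection{From Asymptotic to Exact Optimality}

Our main result, Theorem~\ref{thm:quantile}, says that the squared error is \emph{stochastically smaller} under PM than under any block design. It involves neither a limit nor an approximation of the criterion. Theorems~\ref{thm:convex} and~\ref{thm:Q} give exact optimality in a class larger than block designs, for all convex losses and for the criterion of KKA. They also yield uniqueness and settle the monotonicity conjecture.

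These three theorems require the subjects to be indexed in the order of their response distributions, which KKA do not require. Theorem~\ref{thm:all} uses only their assumptions, with nonvanishing noise, and extends their conclusion to all designs and to the true quantile. It also corrects a constant in their paper.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} examines the hypotheses and Section~\ref{sec:discussion} concludes. Proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}

The potential outcomes $(Y_{T,i},Y_{C,i})$, $i=1,\dots,2n$, are integrable and independent across subjects. A design is a random vector $\W\in\{-1,+1\}^{2n}$ with $\sum_iW_i=0$, independent of the potential outcomes, where $+1$ denotes treatment. With $\tau:=\frac1{2n}\sum_i(Y_{T,i}-Y_{C,i})$ and $V_i:=Y_{T,i}+Y_{C,i}$,
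\[
\hat\tau-\tau=\frac{X_{\W}}{2n},\qquad X_{\W}:=\W^\top\V .
\]
Write $\mu_i:=\E V_i$, $Z_i:=V_i-\mu_i$, $\rho_i:=\E Z_i^2$ and $\Sig:=\E[\W\W^\top]$. For $q\in(0,1)$ and a constant $c_q\ge0$, the true and the approximate criteria are
\begin{align*}
Q^*_q(\W)&:=\inf\{t:\P((\hat\tau-\tau)^2\le t)\ge q\},\\
Q_q(\W)&:=\E[(\hat\tau-\tau)^2]+c_q\sqrt{\Var[(\hat\tau-\tau)^2]} .
\end{align*}

A \emph{block design} partitions the subjects into sets of even size and treats a uniformly random half of each, independently across blocks. The blocks need not be consecutive or of equal size. For $B$ dividing $n$, let $\W_B$ be the design with $B$ consecutive blocks of equal size. Thus $\W_1$ is BCRD, and $\W_n$, with pairs $\{1,2\},\{3,4\},\dots$, is PM. An \emph{ordered split} replaces one block by two blocks $I,J$ of even size with $\max I<\min J$.

\section{Analyzing Designs}\label{sec:results}

\subsection{PM is Optimal at Every Quantile Among Block Designs}

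In this subsection, either every $V_i$ has a Lebesgue density $f_i$, or every $V_i$ is integer-valued with mass function $f_i$. We say ``density'' in both cases. A log-concave mass function is understood to have no internal zeros.

\begin{assumption}\label{ass:lr}
Each $f_i$ is log-concave, and $f_j(y)f_i(x)\ge f_j(x)f_i(y)$ whenever $i<j$ and $x<y$.
\end{assumption}

\begin{assumption}\label{ass:bounds}
There is a finite function $K$ with $\E e^{\theta|V_i|}\le K(\theta)$ for all $i$ and $\theta>0$. There is a constant $K_0$ such that, for each $i$, $f_i\le K_0$ in the continuous case and $\max_kf_i(k)f_i(k+1)\ge1/K_0$ in the integer case.
\end{assumption}

Consider the five response models of KKA in Table~\ref{tab:models}. In each, $Y_{T,i}$ and $Y_{C,i}$ are independent, with means increasing in a common linear predictor. Index the subjects by that predictor, and let the means lie in a compact subset of their open range. Each family increases in likelihood ratio order with its mean. This order is preserved by sums of independent log-concave variables \citep[Theorem 1.C.9]{SS}. Hence both assumptions hold in the cases listed.

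\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
Response type & Law with mean $m$ & Assumptions~\ref{ass:lr} and~\ref{ass:bounds} hold\\\hline
Continuous & Normal, fixed variance & always\\
Incidence & Bernoulli & always\\
Count & Poisson & always\\
Proportion & Beta$(\nu m,\nu(1-m))$ & if both parameters are at least 1\\
Survival & Weibull, fixed shape & if the shape exceeds 1\\\hline
\end{tabular}
\caption{Response models. Assumption~\ref{ass:st} below holds in all five, without the restrictions in the last column.}
\label{tab:models}
\end{table}

Section~\ref{app:quantile} proves our main result.

\begin{theorem}\label{thm:quantile}
Under Assumptions~\ref{ass:lr} and~\ref{ass:bounds}, there is an $n_0$ depending only on $K$ and $K_0$ such that, for every $n\ge n_0$ and every $q\in(0,1)$:
\begin{enumerate}
\item[(a)] $Q_q^*(\W_n)\le Q_q^*(\W)$ for every block design, or mixture of block designs, $\W$;
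\item[(b)] an ordered split of a block design does not increase $Q^*_q$.
\end{enumerate}
\end{theorem}

The threshold depends on neither the level nor the competing design. Thus $q$ may approach one at any rate, and the competitor may differ from PM in only two pairs. If $V_i\sim N(\mu_i,\rho)$ and $(\mu_{2n}-\mu_1)^2\le2\rho$, the conclusions hold for every $n$.

The proof starts from the observation of \citet{Bai} that a block design is a mixture of matchings. We show that rematching four subjects in sorted order improves every quantile, provided that the error from the remaining pairs is unimodal. We then prove this unimodality on the whole line, uniformly over matchings.

\subsection{PM is Optimal for Every Convex Loss Beyond Block Designs}

We now weaken the assumptions on the responses to the following one.

\begin{assumption}\label{ass:st}
$V_1\le_{\rm st}\dots\le_{\rm st}V_{2n}$, that is, $\P(V_i>x)$ is nondecreasing in $i$ for every $x$.
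\end{assumption}

A design is \emph{negatively associated} if nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance. It is \emph{symmetric} if $\W$ and $-\W$ have the same law. Let $\NA$ be the class of mixtures of symmetric negatively associated designs. Random permutations of a fixed vector are negatively associated, as are independent unions of negatively associated families \citep{JP}. Hence $\NA$ contains all mixtures of block designs, and Section~\ref{sec:larger} shows that it contains more. Section~\ref{app:convex} proves the next result.

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{ass:st}, for every $n$ and every convex $\phi:\mathbb R\to\mathbb R$:
\begin{enumerate}
\item[(a)] PM minimizes $\E\phi(\hat\tau-\tau)$ over $\NA$;
\item[(b)] an ordered split of a block design does not increase $\E\phi(\hat\tau-\tau)$.
\end{enumerate}
\end{theorem}

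No moment beyond the first is needed. By the formula of \citet{RU}, the average squared error in the worst fraction $1-q$ of experiments is
\[
\frac1{1-q}\int_q^1Q^*_u(\W)\,du=\min_t\Big\{t+\frac{\E[((\hat\tau-\tau)^2-t)_+]}{1-q}\Big\}.
\]
Since $x\mapsto(x^2-t)_+$ is convex, PM minimizes this tail average over $\NA$ for every $q$ and $n$.

\subsection{PM Exactly Minimizes the Approximate Criterion}

Define
\[
R:=\sum_{i=1}^{2n}\rho_i,\qquad \rho_*:=\max_i\rho_i,\qquad v:=\sum_{j=1}^n(\mu_{2j}-\mu_{2j-1})^2,\qquad \Delta:=\mu_{2n}-\mu_1 .
\]
The criterion $Q_q$ is not monotone under stochastic dominance, so it requires a separate argument, given in Section~\ref{app:Q}.

\begin{theorem}\label{thm:Q}
Suppose that Assumption~\ref{ass:st} holds and that the $V_i$ have finite fourth moments.
\begin{enumerate}
\item[(a)] If $R\ge3\rho_*+\frac34v$, then for all $\W\in\NA$ and all $c_q\ge0$,
\[
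Q_q(\W)-Q_q(\W_n)\ \ge\ \frac{\bmu^\top\Sig\bmu-v}{4n^2}\ \ge\ 0 .
\]
If in addition $\mu_{2j}<\mu_{2j+1}$ for all $j<n$, then PM is the only minimizer.
\item[(b)] If $R\ge3\rho_*+\frac94\Delta^2$, an ordered split of a block design does not increase $Q_q$.
\end{enumerate}
\end{theorem}

The condition in (a) is a finite-sample form of the assumptions of KKA, under which $R$ grows linearly, $\rho_*$ is bounded and $v=o(n)$. The three statements about splits resolve their conjecture.

\begin{corollary}\label{cor:B}
Let $B<B'$ divide $n$. If $B$ divides $B'$, then $\W_{B'}$ is at least as good as $\W_B$ for each criterion in Theorems~\ref{thm:quantile}--\ref{thm:Q}, under the hypotheses of the corresponding part (b). Otherwise there are ordered normal responses of unit variance for which $Q_q^*(\W_{B'})>Q_q^*(\W_B)$ and $Q_q(\W_{B'})>Q_q(\W_B)$ for all $q$.
\end{corollary}

\subsection{Without Order, PM is Asymptotically Optimal Among All Designs}

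We finally return to the assumptions of KKA, taking the limiting noise variance to be positive. Let PB be the uniform law on $\pm\boldsymbol w_*$, where $\boldsymbol w_*$ minimizes $|\boldsymbol w^\top\bmu|$ over equal allocations.

\begin{assumption}\label{ass:kka}
The moments $\E Z_i^4$ are uniformly bounded, $R/(2n)\to\bar\rho>0$ and $v/n\to0$.
\end{assumption}

\begin{theorem}\label{thm:all}
Let $\chi^2_q$ be the $q$-quantile of the chi-squared law with one degree of freedom. Under Assumption~\ref{ass:kka}, with infima taken over all designs,
\begin{align*}
\lim_n2nQ_q(\W_n)&=\lim_n2n\inf_{\W}Q_q(\W)=(1+\sqrt2\,c_q)\bar\rho,\\
\lim_n2nQ^*_q(\W_n)&=\lim_n2n\inf_{\W}Q^*_q(\W)=\chi^2_q\,\bar\rho .
\end{align*}
PB attains the same limits. Under both PM and PB, $n^2\Var[(\hat\tau-\tau)^2]\to\bar\rho^2/2$.
\end{theorem}

The short proof is in Section~\ref{app:all}. Theorem 3.2 of KKA gives $\bar\rho^2/8$ as the last limit for PM. Their calculation omits a factor of four: for independent fair signs $U_i$, the variance of $2\sum_{i<j}U_iU_jd_id_j$ is $4\sum_{i<j}d_i^2d_j^2$. Their conclusion for block designs survives the correction. The first-order advantage of PM over PB does not.

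\section{Examples}\label{sec:examples}

\subsection{The Role of the Hypotheses}

\emph{The threshold $n_0$ cannot be removed.} Let $\bmu=(0,0,1,1,2,4)$ and $V_i\sim N(\mu_i,\rho)$, and let $\rho\to0$. Under PM, $|X_{\W}|\to2$. Under the matching $\{1,3\},\{2,4\},\{5,6\}$, the limit of $X_{\W}$ is zero with probability $1/4$. For $q<1/4$ and small $\rho$, the second design is better.

\emph{Ordering the means is not enough.} Let $n=2$ and let $\zeta$ be bounded with $\E\zeta=0\ne\E\zeta^3$. Give $V_1,V_3$ the law of $\zeta$, and $V_2,V_4$ the law of $-\zeta$. Given the assignment, the sixth moment of $X_{\W}$ is a constant plus ten times its squared third cumulant. That cumulant always vanishes under the matching $\{1,3\},\{2,4\}$, but not under PM. So PM has the larger sixth moment.

\emph{Negative association cannot be removed.} For even $n$, assign $\pm(1,-1,-1,1)$ independently to each four consecutive subjects. In the first group, put $A=V_2-V_1$ and $A'=V_4-V_3$. PM contributes $\pm(A+A')$ or $\pm(A-A')$ with equal probability, whereas this design always contributes $\pm(A-A')$. The proof of Theorem~\ref{thm:convex}(b) shows that it is at least as good as PM for every convex loss. Its MSE is strictly smaller when the means are distinct.

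The price is a doubled worst-case MSE over response vectors of a given length. This design has $\lambda_{\max}(\Sig)=4$. Every design in $\NA$ has $\lambda_{\max}(\Sig)\le2$, because the off-diagonal entries in each row of $\Sig$ are nonpositive and sum to $-1$.

\subsection{The Class $\NA$ Extends Beyond Blocking}\label{sec:larger}

Take 32 subjects, indexed by two copies of $\mathbb F_2^4$. Let $O_{ac}:=(-1)^{\langle a,c\rangle}/4$ and $P:=\frac12\left(\begin{smallmatrix}I&O\\O^\top&I\end{smallmatrix}\right)$, an orthogonal projection of rank 16. The determinantal design, in which all subjects of a set $S$ are treated with probability $\det P_S$, treats exactly 16 subjects and is negatively associated \citep{Lyons}. It satisfies $\E\prod_{i\in S}W_i=\det(2P-I)_S$. This vanishes unless $S$ meets the two copies equally. In particular all odd moments vanish, so the design is symmetric.

In a mixture of matchings, $|\E\prod_{i\in S}W_i|$ is the probability that $S$ is a union of pairs. Suppose our design were such a mixture. Taking $|S|=2$, a matching of positive weight must pair each $a$ in the first copy with some $\pi a$ in the second. Taking $|S|=4$, it must satisfy $\langle a+b,\pi a+\pi b\rangle=1$ for all $a\ne b$. The $16\times16$ matrix of these inner products then squares to the identity over $\mathbb F_2$. But expanding the inner product shows that its rank is at most $4+4+1+1$. So the design is not a mixture of matchings, and hence not a mixture of block designs.

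\section{Discussion}\label{sec:discussion}

An experimenter who can rank the subjects need not choose a tail level or a loss function before choosing among block designs. Under our assumptions, pairing neighbors is best for all of them. The ranking is available when the response is monotone in one covariate or in a known score. With several covariates and unknown coefficients it is not, and only Theorem~\ref{thm:all} applies to the pairs formed in practice. \citet{Cyt} shows that such pairs can approach the limit slowly.

Several questions remain. We have not computed $n_0$ beyond the normal case noted after Theorem~\ref{thm:quantile}. We do not know whether that theorem holds over all of $\NA$, or without log-concavity. In particular, the Beta responses with $\nu=2$ simulated by KKA are covered by our other theorems but not by that one. Unequal allocation is also open.

\appendix
\newpage
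\begin{center}\Large Supplementary Material\end{center}

\section{Technical Proofs}

Throughout, $U,U_1,U_2,\dots$ are fair signs, independent of each other and of everything else. A \emph{matching} $\pi$ is a partition of the subjects into pairs, and $X_\pi$ is the scaled error under the corresponding block design.

\subsection{Exchanging Pairs}\label{app:exchange}

Suppose that a matching contains $\{a,c\}$ and $\{b,d\}$, where $\max(a,b)<\min(c,d)$. An \emph{exchange} replaces these pairs by $\{a,b\}$ and $\{c,d\}$.

\begin{lemma}\label{lem:coupling}
(a) A block design is obtained by drawing a uniform matching within its blocks and then running that matching. Every matching can be turned into PM by exchanges.

(b) Let a block be split in order into $I$ and $J$. The uniform matchings $\pi$ before the split and $\pi'$ after it can be coupled so that $\pi'$ results from $\pi$ by exchanges on disjoint quadruples, each with $a,b\in I$ and $c,d\in J$. The coupling is invariant under permutations within the new blocks.
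\end{lemma}

\begin{proof}
(a) The procedure treats half of each block and is invariant under permutations within blocks, so it is the block design. If $\{1,2\}$ is not a pair, exchange the pairs containing 1 and 2. Continue with 3 and 4, and so on.

(b) Since $|I|$ is even, an even number of pairs of $\pi$ join $I$ to $J$. Group these pairs into twos uniformly at random and exchange within each group. The result respects the new blocks. The construction is invariant under permutations within those blocks, which act transitively on the matchings that respect them. Hence the result is uniform.
\end{proof}

Consider one exchange, from $\pi$ to $\pi'$. Let $S$ be the contribution to the error of the other $n-2$ pairs, and put $A:=V_d-V_a$ and $A':=V_c-V_b$. The variables $S,A,A'$ are independent. Under either matching, with probability $1/2$ the four subjects contribute $U(V_b+V_c-V_a-V_d)$. Otherwise they contribute $U(A+A')$ under $\pi$ and $U(A-A')$ under $\pi'$. So for a bounded or Lipschitz $\phi$, with $\psi(u):=\E\phi(S+u)$,
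\begin{equation}\label{eq:exchange}
\E\phi(X_\pi)-\E\phi(X_{\pi'})=\tfrac14\E\big[\psi(A+A')+\psi(-A-A')-\psi(A-A')-\psi(A'-A)\big].
\end{equation}

\subsection{The Error of a Large Matching is Unimodal}

Eventual unimodality of convolution powers of one finitely supported law was studied by \citet{OR}, from whom we take the idea of a saddle-point analysis. We need a version for different and possibly unbounded summands. The summands themselves may be bimodal.

\begin{lemma}\label{lem:unimodal}
Suppose that the $f_i$ are log-concave and satisfy Assumption~\ref{ass:bounds}. There is an $m_0=m_0(K,K_0)$ with the following property. If $D_1,\dots,D_m$ are the differences of the $V_i$ within $m\ge m_0$ disjoint pairs, then the density $f$ of $S=\sum_jU_jD_j$ is even and nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Evenness is clear. Orient the pairs so that $d_j:=\E D_j\ge0$, and put $d:=\sum_jd_j$ and $\xi_j:=U_jD_j$. Let $\Omega=\mathbb R$ in the continuous case and $\Omega=[-\pi,\pi]$ in the integer case. The \emph{$\theta$-tilt} of a density multiplies it by $e^{\theta x}$ and renormalizes. Positive constants $c,C$ may change between appearances. They depend only on $K$, $K_0$ and a number $\Theta$, which Step 2 fixes in terms of $K$ and $K_0$.

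\medskip\noindent\textbf{Step 1: tilted characteristic functions.}
Fix $\Theta>0$, and let $g$ be the $\theta$-tilt of some $f_i$, with $|\theta|\le\Theta$. It is log-concave, and its normalizing constant lies in $[1/K(\Theta),K(\Theta)]$. We claim that for some $c_0=c_0(K,K_0,\Theta)>0$ its characteristic function satisfies
\begin{equation}\label{eq:omega}
|\hat g(u)|\le\omega(u):=(1+c_0u^2)^{-1/2},\qquad u\in\Omega .
\end{equation}

In the continuous case, integrating $g(\frac{x+y}2)^2\ge g(x)g(y)$ over $x$ gives
\[
\sup g\le2\int g^2\le b:=2K_0K(2\Theta)K(\Theta)^2 .
\]
Each set $\{g>y\}$ is an interval, of length $\ell(y)$ say, and $\int_0^b\ell(y)\,dy=1$. We use the inequality $|\sin x|\le|x|(1+x^2/3)^{-1/2}$. It is trivial for $|x|\ge\pi$, and for $0<|x|<\pi$ it follows from $\sin^{-2}x=\sum_{k\in\mathbb Z}(x+k\pi)^{-2}\ge x^{-2}+1/3$. Integrating over level sets, and applying Jensen's inequality to the integrand, which is concave in $\ell$,
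\[
|\hat g(u)|\le\int_0^b\frac{\ell(y)\,dy}{\sqrt{1+u^2\ell(y)^2/12}}\le\Big(1+\frac{u^2}{12b^2}\Big)^{-1/2}.
\]

In the integer case, take $k$ with $f_i(k)f_i(k+1)\ge1/K_0$. Then $e^{|k|}\le K_0K(1)$, so $g(k)g(k+1)\ge c$. Hence $1-|\hat g(u)|^2\ge2g(k)g(k+1)(1-\cos u)\ge c_0u^2$ on $\Omega$. This proves \eqref{eq:omega}.

The $\theta$-tilt of $\xi_j$ is a mixture of two laws, each that of a difference of independent tilted $V_i$'s. Write $\E_\theta$ for expectation under it, and put
\[
\tilde\xi_j:=\xi_j-\E_\theta\xi_j,\qquad s_j^2:=\E_\theta\tilde\xi_j^{\,2},\qquad \chi_{j,\theta}(u):=\E_\theta e^{iu\tilde\xi_j}.
\]
Then $|\chi_{j,\theta}|\le\omega$ on $\Omega$. Letting $u\to0$ gives $s_j^2\ge c_0$, so also $e^{-s_j^2u^2/2}\le\omega(u)$. Assumption~\ref{ass:bounds} gives $\E_\theta\tilde\xi_j^{\,4}\le C$.

\medskip\noindent\textbf{Step 2: the choice of $\Theta$.}
Applying \eqref{eq:omega} with $\Theta=1$ and $\theta=0$ bounds each $\rho_i$ below. Thus $\zeta:=D_j-d_j$ has variance bounded below and fourth moment bounded above. By H\"older's inequality,
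\[
\E\zeta_+=\tfrac12\E|\zeta|\ge\tfrac12(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}.
\]
The Paley--Zygmund inequality for $\zeta_+$ now gives an $\eta=\eta(K,K_0)\in(0,1)$ with $\P(D_j\ge d_j+2\eta)\ge\eta$. Fix $\Theta:=\eta^{-1}\log(2/\eta)$. Then
\[
\E e^{\Theta\xi_j}\ge(\eta/2)e^{\Theta(d_j+2\eta)}=e^{\Theta(d_j+\eta)}.
\]
The function $\Lambda(\theta):=\log\E e^{\theta S}$ is convex with $\Lambda(0)=\Lambda'(0)=0$. Therefore
\begin{equation}\label{eq:reach}
\Lambda'(\Theta)\ge\Lambda(\Theta)/\Theta\ge d+\eta m .
\end{equation}

\medskip\noindent\textbf{Step 3: the far tail.}
Log-concavity is preserved by convolution, on the line and on the integers \citep{SW}. So, given the signs, $S$ is log-concave, with mean at most $d$ and variance $\sigma^2:=\sum_j\Var D_j\le Cm$. Put $x_0:=d+6\sigma+1$.

Suppose that the conditional density increased somewhere in $[x_0,\infty)$. It would then be nondecreasing on $(-\infty,x_0]$. The interval of radius $2\sigma$ about the conditional mean has mass at least $3/4$. Its translate by $\lfloor4\sigma\rfloor+1$ is disjoint from it and lies in $(-\infty,x_0]$, so it too would have mass at least $3/4$. This is impossible. Averaging over the signs, $f$ is nonincreasing on $[x_0,\infty)$.

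\medskip\noindent\textbf{Step 4: the remaining range.}
It suffices to show that $f(x)\ge f(x+h)$ for $0\le x\le x_0$ and $0<h\le1$. In the integer case we take $x$ an integer and $h=1$. For large $m$, \eqref{eq:reach} gives $\Lambda'(\Theta)\ge x_0+1$. So there is a $\theta\in(0,\Theta]$ with $\Lambda'(\theta)=z:=x+h/2$. Put $\chi_\theta:=\prod_j\chi_{j,\theta}$. Fourier inversion of the $\theta$-tilt of $f$ gives
\[
f(y)=\frac{e^{\Lambda(\theta)-\theta z}}{2\pi}\int_\Omega\chi_\theta(u)e^{-(\theta+iu)(y-z)}\,du .
\]
Taking $y=z\mp h/2$, we see that $f(x)-f(x+h)$ is a positive multiple of
\begin{equation}\label{eq:sign}
\sinh\frac{h\theta}2\int_\Omega\cos\frac{hu}2\,\operatorname{Re}\chi_\theta(u)\,du\ -\ \cosh\frac{h\theta}2\int_\Omega\sin\frac{hu}2\,\operatorname{Im}\chi_\theta(u)\,du .
\end{equation}
For $m\ge7$, Bernoulli's inequality gives $\omega(u)^{m-1}\le(1+c_0(m-1)u^2/6)^{-3}$. Hence
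\begin{equation}\label{eq:int}
\int_\Omega|u|^k\omega(u)^{m-1}du\le Cm^{-(k+1)/2},\qquad k=2,3 .
\end{equation}

For the first integral in \eqref{eq:sign}, Taylor's theorem gives $|\chi_{j,\theta}(u)-e^{-s_j^2u^2/2}|\le C|u|^3$. Replacing one factor at a time,
\[
|\chi_\theta(u)-e^{-s^2u^2/2}|\le Cm|u|^3\omega(u)^{m-1},\qquad s^2:=\sum_js_j^2\le Cm .
\]
Also $|1-\cos(hu/2)|\le u^2/8$. By \eqref{eq:int}, the first integral is at least $cm^{-1/2}-Cm^{-1}$.

For the second integral we need a bound proportional to $\theta$. Differentiating in the tilt, and using $\partial_\theta\E_\theta\xi_j=s_j^2$,
\begin{align*}
\partial_\theta\chi_{j,\theta}(u)&=\E_\theta[\tilde\xi_je^{iu\tilde\xi_j}]-ius_j^2\chi_{j,\theta}(u)\\
&=\E_\theta[\tilde\xi_j(e^{iu\tilde\xi_j}-1-iu\tilde\xi_j)]+ius_j^2(1-\chi_{j,\theta}(u)).
\end{align*}
This has modulus at most $Cu^2$, uniformly over tilts in $[0,\Theta]$. Hence $|\partial_\theta\chi_\theta(u)|\le Cmu^2\omega(u)^{m-1}$. Since $S$ is symmetric, $\chi_0$ is real, and so
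\[
|\operatorname{Im}\chi_\theta(u)|\le C\theta mu^2\omega(u)^{m-1}.
\]
By \eqref{eq:int}, the second integral has modulus at most $Ch\theta/m$.

Finally, $\sinh(h\theta/2)\ge h\theta/2$ and $\cosh(h\theta/2)\le C$. For large $m$, \eqref{eq:sign} is therefore at least $h\theta(cm^{-1/2}-Cm^{-1})$, which is positive beyond a threshold depending only on $K$ and $K_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quantile}}\label{app:quantile}

Let $n_0:=m_0+2$. Fix $t\ge0$ and put $\phi(x):=\one\{|x|>t\}$. By Lemma~\ref{lem:coupling}, both parts follow once \eqref{eq:exchange} is nonnegative for every exchange and every $t$.

By Lemma~\ref{lem:unimodal}, the even function $\psi(u)=\P(|S+u|>t)$ is nondecreasing for $u\ge0$. Indeed, in the continuous case $\psi'(u)=f(t-u)-f(t+u)\ge0$. In the integer case only integer $u$ occur, and
\[
\psi(u+1)-\psi(u)=f(\lfloor t\rfloor-u)-f(\lfloor t\rfloor+u+1)\ge0 .
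\]
Hence $k(x,y):=\psi(x+y)-\psi(x-y)$ is odd in each argument and nonnegative for $x,y>0$. Reading integrals as sums in the integer case, \eqref{eq:exchange} equals
\[
\tfrac12\E k(A,A')=\tfrac12\iint_{x,y>0}k(x,y)\,[f_A(x)-f_A(-x)]\,[f_{A'}(y)-f_{A'}(-y)]\,dx\,dy .
\]
Since $a<d$, Assumption~\ref{ass:lr} gives, for $x>0$,
\[
f_A(x)-f_A(-x)=\int[f_d(z+x)f_a(z)-f_d(z)f_a(z+x)]\,dz\ge0 .
\]
The same holds for $A'$ since $b<c$. This proves the theorem.

In the normal case, $U_jD_j$ has density proportional to $e^{-x^2/(4\rho)}\cosh(d_jx/(2\rho))$. This is log-concave when $d_j^2\le2\rho$. Then $S$ is symmetric and log-concave, or zero, and no threshold is needed. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

We may work with $X_{\W}$ in place of $\hat\tau-\tau$. By monotone approximation we may assume that $\phi$ is Lipschitz.

We use a standard fact (compare \citealp[Lemma 4.5]{GRS}). If $\psi$ is convex and Lipschitz, and $A=V_j-V_i$ with $i<j$, then
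\begin{equation}\label{eq:mono}
s\mapsto\E[\psi(s+A)-\psi(s-A)]\quad\text{is nondecreasing.}
\end{equation}
This holds because $-A\le_{\rm st}A$, and $x\mapsto\psi(s'+x)-\psi(s+x)$ is nondecreasing for $s'>s$. If $g$ denotes the function in \eqref{eq:mono}, then \eqref{eq:exchange} equals $\frac14\E[g(A')-g(-A')]\ge0$. With Lemma~\ref{lem:coupling}, this proves (b). We prove (a) in three steps.

\medskip\noindent\textbf{Step 1: assignments as paths.}
Define
\begin{equation}\label{eq:H}
H_k:=\sum_{i>k}W_i=-\sum_{i\le k}W_i,\qquad k=0,\dots,2n .
\end{equation}
Then $H$ is a \emph{path}: it starts and ends at zero and has steps $\pm1$. It determines the assignment through $W_k=H_{k-1}-H_k$. Call a random path \emph{admissible} if $H$ and $-H$ have the same law and
\begin{equation}\label{eq:adm}
\Cov\big(\one\{H_k\ge r\},F(H_k,\dots,H_{2n})\big)\ge0
\end{equation}
for all $k,r$ and all nondecreasing $F$. This is a variant of weak association in sequence \citep{Rusch}.

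A symmetric negatively associated design is admissible. Indeed, by \eqref{eq:H} the indicator is nonincreasing in $(W_i)_{i\le k}$, while $F$ is nondecreasing in $(W_i)_{i>k}$. Expected loss is linear under mixing, so it suffices to prove (a) for admissible paths.

Let $E_m^\pm:=\{H_m=\pm m\}$ for $1\le m\le n$. We claim that every nondecreasing function $F$ of the \emph{whole} path satisfies
\begin{equation}\label{eq:key}
\E\big[F(H)(\one_{E_m^+}-\one_{E_m^-})\big]\ge0 .
\end{equation}
Extend $F$ monotonically to $\mathbb R^{2n+1}$ by letting $F(x)$ be the maximum of $F(h)$ over paths $h\le x$, or $\min F$ if there is none. Put
\[
F^\pm:=F(0,\pm1,\dots,\pm(m-1),H_m,\dots,H_{2n}).
\]
Then $F^+\ge F^-$, and $F(H)=F^\pm$ on $E_m^\pm$. By symmetry the two events have a common probability $p$. Since $E_m^+=\{H_m\ge m\}$ and $E_m^-$ is the complement of $\{H_m\ge1-m\}$, \eqref{eq:adm} gives
\[
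\E[F^+\one_{E_m^+}]\ge p\,\E F^+\ge p\,\E F^-\ge\E[F^-\one_{E_m^-}].
\]
This proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: a shorter path.}
We use induction on $n$. For $n=1$, symmetry forces PM. For $n\ge2$ define
\[
H'_l:=\max\{2-l,\ \min\{l-2,\ H_l\}\},\qquad l=2,\dots,2n .
\]
This sequence starts and ends at zero, moves by at most one at each step, and alternates in parity. So it is a path for $2n-2$ subjects. It agrees with $H$ except where $H_l=\pm l$, in which case $H'_l=\pm(l-2)$. Each $H'_l$ is an odd nondecreasing function of $H_l$, so $H'$ is admissible.

For a path $h'$ of this length, let $S_m(h')$ be the signed sum obtained by giving its signs, in order, to the $V_i$ with $i\notin\{m,m+1\}$. If $h'$ is replaced by a coordinatewise larger path, every terminal segment contains at least as many treated subjects. So for each $j$ the $j$th treated subject moves weakly later, and the $j$th control subject moves weakly earlier. By independence and Assumption~\ref{ass:st}, $S_m(h')$ is stochastically nondecreasing in $h'$. With $A_m:=V_{m+1}-V_m$, it follows from \eqref{eq:mono} that
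\[
G_m(h'):=\E\big[\phi(S_m(h')+A_m)-\phi(S_m(h')-A_m)\big]
\]
is nondecreasing in $h'$. Thus $G_m(H')$ is a nondecreasing function of $H$.

\medskip\noindent\textbf{Step 3: interpolation.}
Let $\Phi(h)$ be the expected loss under the fixed assignment with path $h$. For $1\le m\le n$ put
\[
H^{(m)}:=(H_0,\dots,H_m,H'_{m+1},\dots,H'_{2n}).
\]
Since $|H_l|\le2n-l<l$ for $l>n$, we have $H^{(n)}=H$.

Let $m\ge2$. Outside $E_m^+\cup E_m^-$ we have $|H_l|<l$ for all $l\ge m$, so $H^{(m)}=H^{(m-1)}=H$. On $E_m^+$,
\begin{align*}
H^{(m)}&=(0,1,\dots,m-1,\ m,\ m-1,\ H'_{m+2},\dots,H'_{2n}),\\
H^{(m-1)}&=(0,1,\dots,m-1,\ m-2,\ m-1,\ H'_{m+2},\dots,H'_{2n}),\\
H'&=(0,1,\dots,m-1,\ H'_{m+2},\dots,H'_{2n}).
\end{align*}
So $H^{(m)}$ and $H^{(m-1)}$ are paths, in which subjects $m$ and $m+1$ together contribute $A_m$ and $-A_m$ respectively. In both, the other subjects receive the signs of $H'$ in order. On $E_m^-$ the picture is reflected. Therefore
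\[
\Phi(H^{(m)})-\Phi(H^{(m-1)})=G_m(H')(\one_{E_m^+}-\one_{E_m^-}).
\]

The events $E_1^\pm$ partition the sample space. Under $H^{(1)}$, subjects 1 and 2 contribute $\pm A_1$ on $E_1^\pm$, and the others receive the signs of $H'$. Put $\phi_1(s):=\E\phi(s+UA_1)$ and $\Phi_1(h'):=\E\phi_1(S_1(h'))$. Then
\[
\Phi(H^{(1)})-\Phi_1(H')=\tfrac12G_1(H')(\one_{E_1^+}-\one_{E_1^-}).
\]
Summing these identities and applying \eqref{eq:key} gives $\E\Phi(H)\ge\E\Phi_1(H')$.

The function $\phi_1$ is convex and Lipschitz, and $H'$ is admissible. By the induction hypothesis for subjects $3,\dots,2n$,
\[
\E\Phi_1(H')\ge\E\phi_1\Big(\sum_{j=2}^nU_j(V_{2j}-V_{2j-1})\Big)=\E\phi(X_{\W_n}).
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:Q} and Corollary~\ref{cor:B}}\label{app:Q}

Let $M:=\W^\top\bmu$, $\gamma_i:=\E Z_i^3$ and $\kappa:=\sum_i(\E Z_i^4-3\rho_i^2)$. Given $\W$, the first four moments of $\sum_iW_iZ_i$ are $0$, $R$, $\W^\top\bgam$ and $3R^2+\kappa$. Hence, for every design, $\E X_{\W}^2=\E M^2+R$ and
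\begin{equation}\label{eq:var}
\Var[X_{\W}^2]=\Var[M^2]+4R\,\E M^2+4\,\E[M\,\W^\top\bgam]+2R^2+\kappa .
\end{equation}

Stochastic order controls the third moments. For $i<j$, couple the responses so that $V_i\le V_j$. Then $Z_j-Z_i\ge-(\mu_j-\mu_i)$. Multiply by the nonnegative quantity $Z_i^2+Z_iZ_j+Z_j^2$ and take expectations to get
\begin{equation}\label{eq:skew}
\gamma_j-\gamma_i\ge-3\rho_*(\mu_j-\mu_i).
\end{equation}

\medskip\noindent\textbf{Part (a).}
Put $g_k:=\mu_{k+1}-\mu_k\ge0$. Summation by parts gives $M=\sum_kH_kg_k$, and similarly for $\W^\top\bgam$. Let $C_{kl}$ be the value of $\E[H_kH_l]$ under $\W\in\NA$ minus its value under PM.

For $k\le l$ we have $\E[H_kH_l]=-\sum_{i\le k,\,j>l}\E[W_iW_j]\ge0$. Also $H_k^2\ge1$ for odd $k$. Under PM, $\E[H_kH_l]$ equals one if $k=l$ is odd, and zero otherwise. Thus all $C_{kl}\ge0$, and
\[
\delta:=\E M^2-v=\sum_{k,l}C_{kl}g_kg_l\ge0 .
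\]
By \eqref{eq:skew}, the excess of $\E[M\,\W^\top\bgam]$ over its value under PM is
\[
\sum_{k,l}C_{kl}g_k(\gamma_{l+1}-\gamma_l)\ge-3\rho_*\delta .
\]

The excess of $\Var[M^2]$ is at least $-3v\delta$. If $\delta>v$, this holds because $\Var[M^2]\le2v^2$ under PM. If $\delta\le v$, apply Theorem~\ref{thm:convex} to the constant responses $\mu_i$. It shows that PM minimizes $\E M^4$, so the excess is at least $v^2-(v+\delta)^2\ge-3v\delta$.

By \eqref{eq:var}, the excess of $\Var[X_{\W}^2]$ is at least $(4R-12\rho_*-3v)\delta\ge0$. The excess of $\E X_{\W}^2$ is $\delta$. This proves the stated inequalities.

For uniqueness, suppose that every $g_{2j}>0$ and that $\delta=0$. Then every $H_{2j}=0$ almost surely, so each PM pair contains one treated subject. Take a symmetric negatively associated component of the mixture. Specifying the assignment on some of the pairs amounts to requiring that certain subjects be treated, which is an increasing event. So $\P(E\cap E')\le\P(E)\P(E')$ for specifications $E,E'$ on two disjoint sets of pairs. Both sides sum to one over all specifications, so equality holds. The pairs are thus independent, and by symmetry the component is PM.

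\medskip\noindent\textbf{Part (b).}
For a matching $\pi$, let $v(\pi)$ and $r(\pi)$ be the sums of the second and fourth powers of the within-pair differences of $\bmu$. Under that matching,
\[
\E M^2=v(\pi),\quad \E M^4=3v(\pi)^2-2r(\pi),\quad \E[M\,\W^\top\bgam]=\sum_{\{i,j\}\in\pi}(\mu_i-\mu_j)(\gamma_i-\gamma_j).
\]
For an exchange $e$ put $\alpha:=\mu_d-\mu_a$, $\beta:=\mu_c-\mu_b$ and $\lambda:=\mu_b-\mu_a+\mu_c-\mu_d$. Then $\alpha,\beta,|\lambda|\in[0,\Delta]$. The two differences are $(\alpha+\beta\pm\lambda)/2$ before the exchange and $(\alpha-\beta\pm\lambda)/2$ after it. So the exchange decreases
\begin{itemize}
\item $v(\pi)$ by $\delta_e:=2\alpha\beta\ge0$;
\item $r(\pi)$ by $\delta_e(\alpha^2+\beta^2+3\lambda^2)/2\le\frac52\Delta^2\delta_e$;
\item $\E[M\,\W^\top\bgam]$ by $\alpha(\gamma_c-\gamma_b)+\beta(\gamma_d-\gamma_a)\ge-3\rho_*\delta_e$, using \eqref{eq:skew}.
\end{itemize}

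Use the coupling of Lemma~\ref{lem:coupling}(b), and let $\mathcal E$ be its random set of exchanges. Put $v':=\E v(\pi')$ and $\delta:=\E\sum_{e\in\mathcal E}\delta_e$. By invariance, given $e\in\mathcal E$ the matching $\pi'$ is uniform among those that respect the new blocks and contain $\{a,b\}$ and $\{c,d\}$.

This conditional law can also be produced from an unconditioned $\pi'$. If $a$ and $b$ are not paired, pair them and pair their former partners; do the same for $c$ and $d$. This deletes at most two pairs in $I$ and two in $J$, and the ranges of $\bmu$ on $I$ and $J$ sum to at most $\Delta$. Therefore
\[
\E[v(\pi')\mid e\in\mathcal E]\ge(v'-2\Delta^2)_+\ge\tfrac13(v'-2\Delta^2),
\]
and so
\[
\E[v(\pi)^2-v(\pi')^2]=2\,\E\Big[v(\pi')\sum_{e\in\mathcal E}\delta_e\Big]+\E\Big[\Big(\sum_{e\in\mathcal E}\delta_e\Big)^2\Big]\ge\tfrac23(v'-2\Delta^2)\delta+\delta^2 .
\]
The value of $\Var[M^2]$ before the split minus its value after is thus at least
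\[
2(v'-2\Delta^2)\delta+3\delta^2-5\Delta^2\delta-(2v'\delta+\delta^2)\ge-9\Delta^2\delta .
\]
By \eqref{eq:var}, the split decreases $\Var[X_{\W}^2]$ by at least $(4R-12\rho_*-9\Delta^2)\delta\ge0$. It decreases $\E X_{\W}^2$ by $\delta\ge0$. This proves (b).

\medskip\noindent\textbf{The corollary.}
If $B$ divides $B'$, then $\W_{B'}$ results from $\W_B$ by ordered splits. Otherwise let $V_i\sim N(\mu_i,1)$ with $\mu_i=\one\{i>2n/B\}$. Under $\W_B$ we have $M=0$. Under $\W_{B'}$ the jump of $\bmu$ lies inside a block, so $\P(M\ne0)>0$. Under both designs, $X_{\W}$ is $M$ plus an independent $N(0,2n)$ variable. Hence $\P(|X_{\W}|\le t)$ is strictly smaller under $\W_{B'}$ for every $t>0$. These distribution functions are continuous, so every quantile is strictly larger. The claim for $Q_q$ follows from \eqref{eq:var} with $\bgam=\boldsymbol 0$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

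Equation~\eqref{eq:var} uses no order. Assumption~\ref{ass:kka} gives $|\kappa|=O(n)$ and $|\W^\top\bgam|\le\sum_i|\gamma_i|=O(n)$. Completing the square,
\[
4RM^2+4M\,\W^\top\bgam\ge-(\W^\top\bgam)^2/R\ge-O(n).
\]
So, uniformly over all designs, $\E X_{\W}^2\ge R$ and $\Var[X_{\W}^2]\ge2R^2-O(n)$.

Under PM, $\E M^2=v$ and $\Var[M^2]\le2v^2$. Under PB, $M^2$ is constant and at most its average $v$ under PM. Since $v=o(n)$, both designs have $\E X_{\W}^2=R+o(n)$ and $\Var[X_{\W}^2]=2R^2+o(n^2)$. As $R\sim2n\bar\rho$, this proves the claims about $Q_q$ and the variance.

Let $G$ be standard normal and independent of $\W$. The Berry--Esseen theorem, applied given $\W$, shows that
\[
\P(|X_{\W}|\le t\sqrt R)=\P(|G+M/\sqrt R|\le t)+O(n^{-1/2}),
\]
uniformly in $t$ and in the design. The probability on the right is at most $\P(|G|\le t)$. It converges to that value under PM and PB, since then $\E M^2/R\to0$. The distribution function of $|G|$ is continuous and strictly increasing on $[0,\infty)$, so the claims about $Q_q^*$ follow. \qed

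\end{document}
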